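# Confidence Changes the Exponent in Active Level Set Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Active level set estimation labels the points of a continuous domain as above, below or near a threshold, using few noisy evaluations. The C2LSE algorithm of Ngo et al. (2023) guarantees that each label is wrong with posterior probability at most $\delta$. In existing bounds, $\delta$ does not affect the power of the tolerance $\epsilon$. We show that it does affect the true power for Matérn priors of smoothness $\nu<1$, which include the exponential kernel.

In dimension $d$, C2LSE stops after $O(\epsilon^{-(1+d/\nu)+\theta})$ expected queries, with $\theta=\theta(\delta)>0$. Every procedure with the same guarantee needs $\Omega(\epsilon^{-(1+d/\nu)+\lambda})$ queries, where $\lambda=\lambda(\delta)$ is an Ornstein–Uhlenbeck eigenvalue. Both $\theta$ and $\lambda$ equal $\delta^{1+o(1)}$ as $\delta\to0$. In contrast, making all labels correct at once with high probability costs $\Omega(\epsilon^{-(1+d/\nu)})$. A pointwise guarantee is therefore polynomially cheaper than a simultaneous one.

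## 1 Introduction

A soil survey must decide where a contaminant exceeds a legal limit, and each measurement is slow and noisy. This is an instance of *level set estimation* (LSE). The surveyor can promise that the whole map is right with high probability. Alternatively, the surveyor can promise that, given the data, the label at any one location is right with high probability. The second promise is the one that an individual landowner needs, and it is the one that C2LSE provides. On a finite grid, a union bound converts the second promise into the first at logarithmic cost. We ask what happens on a continuous domain.

**Related Works**

Gaussian process (GP) methods for LSE go back to the Straddle heuristic (Bryan et al., 2005). Gotovos et al. (2013) and Bogunovic et al. (2016) bounded the number of queries on finite domains through the maximum information gain $\gamma_T$. Ishibashi et al. (2025) gave a stopping rule with a simultaneous guarantee on such domains. On continuous domains, Inatsu et al. (2024) bounded an expected misclassification loss, again through $\gamma_T$.

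Ngo et al. (2023) introduced C2LSE with a pointwise guarantee, a choice also advocated by Ngo et al. (2026). They require $T/\gamma_T\ge C\beta^2/\epsilon^2$, where $\beta$ is a normal quantile, and that the acquisition value at time $T$ be a record low. With the Matérn rate $\gamma_T=\tilde O(T^{d/(2\nu+d)})$ (Vakili et al., 2021), the first condition amounts to $\tilde O(\epsilon^{-2-d/\nu})$ queries.

The best bound we know for rough priors is due to Shekhar and Javidi (2019). Their algorithm gives a simultaneous guarantee after $\tilde O(\epsilon^{-2-\tilde D/\nu})$ queries, where $\tilde D$ is a dimension of the region near the threshold. Inserting the dimension $d-\nu$ of the level set (Adler, 1981) gives the exponent $1+d/\nu$. Spatial statisticians distinguish pointwise from joint excursion statements for given data (Bolin and Lindgren, 2015), but we know of no separation between their query costs.

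In none of these bounds does the confidence level affect the exponent. *Is the true exponent independent of the confidence level?* For rough priors it is not. Informally, a rough level set has islands at every scale. A pointwise guarantee allows a small fraction of them to be overlooked at each scale, and overlooked islands cost nothing to refine. Over $\log(1/\epsilon)$ scales, the savings multiply to a power of $\epsilon$.

The contributions are as follows:

- For $\nu<1$, every dimension and every confidence level, C2LSE has an exponent strictly below $1+d/\nu$. The saving is at least $\delta^{1+o(1)}$ (Theorem 1).
- No procedure saves more than $O(\delta\log(1/\delta))$ in the exponent (Theorem 2).
- The saving disappears for simultaneous guarantees, for guarantees that must persist while C2LSE keeps running, and for $\nu\ge1$ at high confidence (Theorem 3).

Several tools are borrowed. The eigenvalue $\lambda$ is the square-root boundary exponent of Breiman (1967) and Shepp (1967). Lemma 1 uses the method of Bauerschmidt (2013). Lemma 4 is a version of the screening effect in kriging (Stein, 2002). The last step of Theorem 1 is a self-improvement argument in the spirit of Gehring (1973).

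## 2 Background

**Gaussian Process.** Let $f\sim\mathrm{GP}(0,k)$ on $\mathbb R^d$, with continuous paths and $k(x,x)=1$. The kernel is Matérn: its spectral density is proportional to $(\varkappa^2+|\omega|^2)^{-m}$, where $\varkappa>0$ and $m=\nu+d/2$. We assume $0<\nu<1$ unless stated otherwise, and put $D=d/\nu$.

Queries $x_t$ lie in $S=[0,1]^d$ and are observed with independent $N(0,\sigma^2)$ noise, where $\sigma>0$. Let $\mathcal F_t$ be generated by the first $t$ observations and any independent randomization. Write $\mu_t,k_t,\sigma_t^2$ for the posterior mean, covariance and variance. We call $s_t=\sigma_{t-1}(x_t)$ the *level* of query $t$. The usual update is

$$
\mu_t=\mu_{t-1}+e_t\xi_t,\qquad k_t=k_{t-1}-e_t\otimes e_t,\qquad e_t=\frac{k_{t-1}(\cdot,x_t)}{\sqrt{\sigma^2+s_t^2}},\tag{1}
$$

where $\xi_t$ is standard normal and independent of $\mathcal F_{t-1}$. By Cauchy–Schwarz,

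$$
\sigma_t(x)\ge q\,\sigma_{t-1}(x),\qquad q=\sigma/\sqrt{1+\sigma^2}.\tag{2}
$$

With $\|\cdot\|_k$ the norm of the reproducing kernel Hilbert space, we also have

$$
\sigma_t(y)^{-2}=\min_{g(y)=1}\Big\{\|g\|_k^2+\sigma^{-2}\sum_{i\le t}g(x_i)^2\Big\}.\tag{3}
$$

Indeed, $k_t$ is the reproducing kernel of this quadratic form, and the minimizer is $k_t(\cdot,y)/\sigma_t^2(y)$.

The standard normal density and distribution function are $\phi$ and $\Phi$. Positive constants $c,C$ may change from line to line. They depend only on $d,\nu,\varkappa,\sigma$ and on any parameters shown as subscripts.

## 3 Method

### 3.1 Problem Statement

Fix a threshold $h$. A *procedure* queries $f$ adaptively until an almost surely finite stopping time $\tau$, and then partitions $S$ into $\hat H,\hat L,\hat M$. The label of $x$ is *correct* if, respectively, $f(x)>h$, $f(x)<h$, or $|f(x)-h|\le2\epsilon$.

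**Definition 1.** A procedure is *$(\epsilon,\delta)$-certified* if, almost surely, every $x\in S$ satisfies
$$P(\text{the label of }x\text{ is correct}\mid\mathcal F_\tau)\ge1-\delta.$$

This is the guarantee delivered by the proof of the accuracy theorem of Ngo et al. (2023). We leave their acquisition function unchanged:

$$
a_t(x)=\frac{\sigma_{t-1}(x)}{\max(\epsilon,|\mu_{t-1}(x)-h|)}.
$$

Write $Z_t(x)=(\mu_t(x)-h)/\sigma_t(x)$.

> **Algorithm 1: C2LSE, stopped at confidence parameter $\beta>0$.**
>
> 1. For $t=1,2,\dots$, query $x_t\in\arg\max_S a_t$, breaking ties measurably.
> 2. Stop at the first $\tau\ge0$ with $\max_S a_{\tau+1}<1/\beta$.
> 3. Return $\hat H=\{Z_\tau>\beta\}$, $\hat L=\{Z_\tau<-\beta\}$ and $\hat M=\{|Z_\tau|\le\beta\}$.

On $\hat M$, the stopping condition forces $|\mu_\tau-h|\le\beta\sigma_\tau<\epsilon$. Every label is therefore correct whenever $|f(x)-\mu_\tau(x)|\le\beta\sigma_\tau(x)$. Hence Algorithm 1 is $(\epsilon,\delta)$-certified with $\delta=2\Phi(-\beta)$; we check below that $\tau$ is bounded. Each query $t\le\tau$ satisfies

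$$
\beta s_t\ge\max(\epsilon,|\mu_{t-1}(x_t)-h|).\tag{4}
$$

## 4 Theoretical Analysis

The number of queries is governed by negative moments of $\sigma_\tau(x)$. A supermartingale bounds a moment of order slightly above one, provided that $|Z_\tau|$ does not typically overshoot $\beta$ by much. Most of the work lies in controlling this overshoot, since queries aimed at other points also move $Z_t(x)$.

### 4.1 Preliminaries

**Lemma 1.** *Let $\nu>0$ and $r>0$. Then $f$ has the law of a sum $f_-+f_+$ of independent stationary GPs with the following properties. The covariance $k_-(x,y)$ of $f_-$ vanishes for $|x-y|>r$, and*
$$c\min(r,1)^{2\nu}\le k_-(x,x)\le Cr^{2\nu}.$$
*If $\nu<1$, then $\operatorname{Var}(f_+(x)-f_+(y))\le C|x-y|^2r^{2\nu-2}$.*

*Proof.* Take a nonzero even Schwartz function $\varphi\ge0$ whose Fourier transform is supported in $[-1,1]$. Put $\Lambda=(\varkappa^2+|\omega|^2)^{1/2}$. By scaling, the spectral density is a constant multiple of $\int_0^\infty u^{2m-1}\varphi(u\Lambda)\,du$. Assign the range $u\le r$ to $f_-$ and the rest to $f_+$.

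The function $\varphi(u\Lambda)$ is a superposition of the multipliers $\cos(t\Lambda)$ with $|t|\le u$. Their kernels are supported in $|x|\le|t|$, by finite propagation speed for the Klein–Gordon equation. This gives the support claim.

For $j=0,2$,
$$\int|\omega|^j\varphi(u\Lambda)\,d\omega=u^{-d-j}\int|w|^j\varphi\big((u^2\varkappa^2+|w|^2)^{1/2}\big)\,dw.$$
The last integral is bounded in $u$. It is also continuous and positive for $u\in[0,1]$, since $\varphi$ is analytic. Integrating $u^{2\nu-1}$ over $(0,r)$ and $u^{2\nu-3}$ over $(r,\infty)$ gives the variance bounds. ∎

Taking $r=|x-y|$ shows that, for a suitable $c_0$,
$$\operatorname{Var}(f(x)-f(y))\le\rho(x,y)^2,\qquad\rho(x,y):=c_0|x-y|^\nu.$$
From now on, diameters and closed balls $B(x,s)\subset\mathbb R^d$ refer to the metric $\rho$. The volume of $B(x,s)$ is a constant times $s^D$. Let $N_t(A)$ count the first $t$ queries that lie in $A$.

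**Lemma 2.** *There are $K\ge1$ and $0<\bar s\le\min(1,\sigma/2)$ such that the following hold for every query sequence.*

*(a) If $\sigma_t(x)\le s\le\bar s$, then $N_t(B(x,Ks))\ge\sigma^2/(2s^2)$. Consequently, for $s\le\bar s$,*
$$t\ge cs^{-2-D}\operatorname{vol}\{x\in S:\sigma_t(x)\le s\}.\tag{5}$$
*This part also holds for $\nu\ge1$, with $\rho=|x-y|^\nu$.*

*(b) We have $|\sigma_t(x)-\sigma_t(y)|\le\rho(x,y)$ and $\sigma_t^2(x)\le s^2+\sigma^2/N_t(B(x,s))$. For $s\le1$, a set of diameter at most $s/4$ contains at most $Cs^{-2}$ queries of level at least $s/2$.*

*(c) The sum $\sum_{i\le t}(e_i(y)-e_i(z))^2$ is at most $\rho(y,z)^2$. If $\sigma_t(x)\ge s$ and $y,z\in B(x,s/4)$, it is at most $C\rho(y,z)^2(\rho(y,z)/s)^{2-2\nu}$.*

*Proof.* All quantities depend only on the query locations, so we may treat these as fixed.

(a) Apply Lemma 1 with $r$ the Euclidean radius of $B(x,Ks)$, and put $g=k_-(\cdot,x)/k_-(x,x)$. Then $g(x)=1$, $|g|\le1$, and $g$ vanishes outside the ball. Since $k-k_-$ is positive semidefinite,
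$$\|g\|_k^2\le1/k_-(x,x)\le C/(Ks)^2\qquad\text{when }r\le1.$$
Choose $K$ to make this at most $1/(2s^2)$, and then $\bar s$ to ensure $r\le1$. Now use (3). Integration over $x$ gives (5).

(b) The first claim is the triangle inequality for posterior standard deviations. For the second, predict $f(x)$ by the average of the observations in the ball. If the set in the third claim contains $n\ge2$ such queries, the last of them gives $s^2/4\le s^2/16+\sigma^2/(n-1)$.

(c) Write $\rho=\rho(y,z)$. By (1), the sum is the reduction in the variance of $f(y)-f(z)$, which gives the first bound.

For the second, put $u=(s/4)(\rho/s)^{1-\nu}\le s/4$, and apply Lemma 1 with $c_0r^\nu=u$. Revealing $f_+$ can only increase the variance reduction. The sum is therefore at most
$$\operatorname{Var}(f_+(y)-f_+(z))+\sigma^{-2}\sum_{i\le t}\operatorname{Cov}\big(f_-(y)-f_-(z),f_-(x_i)\big)^2.$$
Each squared covariance is at most $C\rho^2u^2$, and vanishes unless $x_i\in B(x,s/2)$. By (b), this ball contains at most $4\sigma^2/(3s^2)$ queries. We obtain the bound $C\rho^2[(\rho/u)^{(2-2\nu)/\nu}+(u/s)^2]$, which is the claim. ∎

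Let $P_u$ be the Ornstein–Uhlenbeck semigroup, with generator $\psi\mapsto\psi''-z\psi'$. Its principal Dirichlet eigenvalue on $(-b,b)$ is

$$
\lambda(b)=\min_{\psi(\pm b)=0}\frac{\int_{-b}^b(\psi')^2\phi}{\int_{-b}^b\psi^2\phi}.\tag{6}
$$

Let $\psi_b$ be the positive eigenfunction, normalized to have maximum one and extended by zero.

**Lemma 3.** *Fix $x$, and omit it from the notation. Under any sampling rule:*

*(a) $\sigma_t^{-1}\phi(Z_t)$ and $\sigma_t^{-3}\phi(Z_t)(1-Z_t^2)$ are martingales.*

*(b) $\sigma_t^{-1-\lambda(b)}\phi(Z_t)\psi_b(Z_t)$ is a submartingale.*

*(c) For $\theta>0$ and any bounded stopping time $\tau$,*
$$E\big[\sigma_\tau^{-1-\theta}e^{-Z_\tau^2/2}\big]\le1+\theta E\big[\sigma_\tau^{-1-\theta}\big].$$

*Proof.* Given $\mathcal F_{t-1}$, the value $\sigma_t$ is known and $\mu_t\sim N(\mu_{t-1},\sigma_{t-1}^2-\sigma_t^2)$. Put $e^{-u}=\sigma_t/\sigma_{t-1}$. Weight this law by $\sigma_t^{-1}\phi(Z_t)$ and complete the square. The total mass is $\sigma_{t-1}^{-1}\phi(Z_{t-1})$, and the normalized law of $Z_t$ is $N(e^{-u}Z_{t-1},1-e^{-2u})$. Thus
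$$E[\sigma_t^{-1}\phi(Z_t)\psi(Z_t)\mid\mathcal F_{t-1}]=\sigma_{t-1}^{-1}\phi(Z_{t-1})P_u\psi(Z_{t-1}).$$

Part (a) follows from $P_u1=1$ and $P_u(1-z^2)=e^{-2u}(1-z^2)$. Killing the diffusion at $\pm b$ shows that $P_u\psi_b\ge e^{-\lambda(b)u}\psi_b$, which gives (b).

By (a), the conditional mean increment of $\sigma_t^{-1-\theta}e^{-Z_t^2/2}$ is at most
$$\sigma_{t-1}^{-1}(\sigma_t^{-\theta}-\sigma_{t-1}^{-\theta})\le\theta\int_{\sigma_t}^{\sigma_{t-1}}v^{-2-\theta}\,dv.$$
Summing over $t\le\tau$ gives (c). ∎

The next lemma says that, once a large neighborhood of $y$ is well sampled, any number of queries outside it barely changes the variance at $y$.

**Lemma 4.** *Given $C_0\ge1$ and $\eta\in(0,1)$, the following holds for all sufficiently large $n$. Let $s\le1/n$ and $t\le T$, and suppose that:*

*(i) $\sigma_t(y)\ge s/2$, and $\sigma_t\le C_0s$ on $B(y,ns)$;*

*(ii) every ball $B\subset B(y,ns)$ of radius $s/8$ has $N_T(B)\le C_0s^{-2}$ and $N_T(B)-N_t(B)\le C_0s^{-2}/n$.*

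*Then $\sigma_T(y)\ge(1-\eta)\sigma_t(y)$.*

*Proof.* Suppose there are counterexamples with $n\to\infty$. We pass to subsequences freely, and assume that $s^2/\sigma_t^2(y)\to a\in[C_0^{-2},4]$.

*Rescaling.* Move $y$ to the origin and divide lengths by $r=s^{1/\nu}$. Let $\pi_n$ give mass $s^2/\sigma^2$ to each of the first $t$ rescaled queries. After multiplication by $s^2$, the form in (3) becomes
$$Q_n(g)=c_k\int(\varkappa^2r^2+|\omega|^2)^m|\hat g|^2\,d\omega+\int g^2\,d\pi_n,$$
where $c_k$ is a fixed constant. Define $\pi_n'$ and $Q_n'$ in the same way at time $T$.

By (ii), $\pi_n$ and $\pi_n'$ converge vaguely to a common limit $\pi$, whose mass on unit balls is uniformly bounded. By (i) and Lemma 2(a),
$$\pi(B(z,KC_0))\ge1/(2C_0^2)\qquad\text{for all }z.\tag{7}$$
Since $m>d/2$, the Sobolev embedding on unit cubes gives $\int v^2d\pi\le C_{C_0}\|v\|_{H^m}^2$. Put
$$Q(g)=c_k\int_{\omega\ne0}|\omega|^{2m}|\hat g|^2\,d\omega+\int g^2\,d\pi.$$

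Let $g_n$ be the rescaled minimizer in (3) at time $t$. Cauchy–Schwarz for $k_t$ gives $|g_n|\le2C_0$ on $B(0,n)$, and $|g_n(z)-g_n(z')|\le2\rho(z,z')$ everywhere. Hence $g_n$ converges, locally uniformly and as a tempered distribution, to a bounded $g$ with $g(0)=1$. Lower semicontinuity gives $Q(g)\le a$.

*The limit belongs to $H^m$.* Take a real Schwartz function $\zeta$ with $\hat\zeta=1$ on $|\omega|\le1$ and $\hat\zeta=0$ on $|\omega|\ge2$. Put $\zeta_\ell=\ell^{-d}\zeta(\cdot/\ell)$ and $g_0=g*\zeta_{2\ell}$. The Fourier transform of $g-g_0$ vanishes near zero, so $g-g_0\in H^m\subset L^2(\pi)$. Therefore $g_0\in L^2(\pi)$. By (7) and Fubini, the function
$$F(z)=\min_{B(z,KC_0)}|g_0|$$
belongs to $L^2(\mathbb R^d)$. Since $g_0=g_0*\zeta_\ell$, we have
$$|g_0|\le F+\vartheta*|g_0|,\qquad\vartheta(z)=\sup_{z'\in B(z,KC_0)}|\zeta_\ell(z)-\zeta_\ell(z')|.$$
Here $\|\vartheta\|_1=O(1/\ell)$, so we may fix $\ell$ with $\|\vartheta\|_1\le1/2$. As $g_0$ is bounded, iteration gives $|g_0|\le\sum_{i\ge0}\vartheta^{*i}*F\in L^2$. Being band-limited, $g_0$ lies in $H^m$, and so does $g$.

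*Conclusion.* For $v\in C_c^\infty$ with $v(0)=1$, formula (3) gives $s^2/\sigma_T^2(y)\le Q_n'(v)\to Q(v)$. Such functions approximate $g$ in $H^m$, and $Q$ is continuous on $H^m$. Thus $\limsup s^2/\sigma_T^2(y)\le Q(g)\le a$. This contradicts $\sigma_T(y)<(1-\eta)\sigma_t(y)$. ∎

### 4.2 Theoretical results

For $x\in S$ and $R\ge1$, put $s=\sigma_\tau(x)$ and define

$$
Y_R(x)=s^{-1}\max\big\{|\mu_t(y)-\mu_\tau(x)|:\ y\in B(x,Rs),\ t\le\tau,\ \sigma_t(x)\le Rs\big\}.
$$

This measures the local fluctuation of the posterior mean in units of the final uncertainty. We first show that it stays bounded even when the rare outcomes with small $s$ are weighted heavily. This step depends on $\nu<1$.

**Lemma 5.** *For each $R\ge1$ there is $A_R<\infty$ such that, for every sampling rule, bounded stopping time $\tau$, point $x$ and $\alpha\in[1,2]$,*
$$E\big[\sigma_\tau(x)^{-\alpha}\mathbf 1\{Y_R(x)>A_R\}\big]\le\tfrac12E\big[\sigma_\tau(x)^{-\alpha}\big].$$

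*Proof.* Put $\chi=(1-\nu)/2$ and $p=4/\chi$. For $j\ge0$, let $T_j$ be the first time that $\sigma_t(x)\le2^{-j}$, and let $\mathcal A_j=\{T_j\le\tau\}=\{s\le2^{-j}\}$. Split the posterior mean into the pieces
$$\Delta_t^j=\sum_{T_j<i\le\min(t,T_{j+1},\tau)}e_i\xi_i.$$
The range of summation is predictable, and $\Delta^j=0$ outside $\mathcal A_j$. By (2), every index in the sum has $\sigma_i(x)\ge q2^{-j-1}$.

Let $y,z\in B(x,u)$. By Lemma 2(c), the squared coefficients of $\Delta^j(y)-\Delta^j(z)$ sum to at most $v^2$, where
$$v=C\rho(y,z)\min(1,2^ju)^{2\chi}.$$
The exponential martingale inequality, applied from time $T_j$, gives
$$P\big(\max_t|\Delta_t^j(y)-\Delta_t^j(z)|>av\ \big|\ \mathcal A_j\big)\le2e^{-a^2/2}.$$

Dudley's chaining inequality bounds every moment of the oscillation of a process with sub-Gaussian increments by a constant times its entropy integral (Vershynin, 2018, Theorem 8.1.6). The ball $B(x,u)$ is covered by $(Cu/u')^D$ balls of radius $u'\le u$. Conditionally on $\mathcal A_j$, we therefore have
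$$\Big\|\sup_{y\in B(x,u)}\max_t|\Delta_t^j(y)-\Delta_t^j(x)|\Big\|_{L^p}\le Cu\min(1,2^ju)^{2\chi}.\tag{8}$$

Define
$$X_j=2^j\max_t\Big(|\Delta_t^j(x)|+\sup_{y\ne x}\frac{|\Delta_t^j(y)-\Delta_t^j(x)|}{(2^j\rho(x,y))^{1+\chi}}\Big).$$
The squared coefficients of $\Delta^j(x)$ sum to at most $4^{-j}$. For $l\in\mathbb Z$, (8) shows that the shell $2^{l-1}<2^j\rho(x,y)\le2^l$ contributes at most $C2^{-\chi|l|}$ to the conditional $L^p$ norm of $X_j$. Summing over shells gives $EX_j^p\le CP(\mathcal A_j)$.

Choose $J$ with $2^{-J-1}<s\le2^{-J}$. For the pairs $(y,t)$ in the definition of $Y_R$,
$$|\mu_t(y)-\mu_t(x)|\le\sum_{j\le J}2^{-j}(2^jRs)^{1+\chi}X_j,$$
$$|\mu_t(x)-\mu_\tau(x)|\le2\sum_{j\le J:\ 2^{-j}<2Rs}2^{-j}X_j.$$
Hence $Y_R\le C_R\sum_{j\le J}2^{-\chi(J-j)}X_j$. Hölder's inequality gives $Y_R^p\le C_R\sum_{j\le J}4^{-(J-j)}X_j^p$. Since $1\le\alpha\le2$,
$$E[s^{-\alpha}Y_R^p]\le C_R\sum_j2^{\alpha j}EX_j^p\le C_R\sum_j2^{\alpha j}P(s\le2^{-j})\le C_RE[s^{-\alpha}].$$
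Markov's inequality finishes the proof. ∎

The next lemma is deterministic. Part (a) bounds the overshoot by a constant factor. Part (b) uses the greedy choice of C2LSE to find nearby points with almost no overshoot.

**Lemma 6.** *Run Algorithm 1. Let $x\in S$, $s=\sigma_\tau(x)$ and $K_1=2K+2$.*

*(a) If $s\le\bar s$, then $|Z_\tau(x)|\le K_1\beta+Y_{K_1}(x)$.*

*(b) For each $\eta\in(0,1/4]$ there is $R$, independent of $\beta,\epsilon,h$, with the following property. Suppose that*
$$s\le1/R,\qquad B(x,Rs)\subset S,\qquad Y_R(x)\le\beta/R.\tag{9}$$
*Then $B(x,Rs)$ contains a ball of radius $\eta s$ on which $|Z_\tau|\le(1+6\eta)\beta$ and $s/2\le\sigma_\tau\le Rs$.*

*Proof.* (a) By Lemma 2(a), $B(x,Ks)$ contains at least $\sigma^2/(2s^2)\ge2$ queries. Let $t^*$ be the time of the last one. At least $\sigma^2/(4s^2)$ of them precede it, so Lemma 2(b) gives
$$s_{t^*}\le K_1s,\qquad\sigma_{t^*-1}(x)\le K_1s.\tag{10}$$
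By (4), $|\mu_{t^*-1}(x_{t^*})-h|\le K_1\beta s$. The definition of $Y_{K_1}$ now gives (a).

(b) Take a large integer $n$, depending only on $\eta$ and the model, and put $R=n^3$. Define
$$w=\max(\epsilon,|\mu_\tau(x)-h|),\qquad G(t)=\max_{B(x,Rs)}\sigma_{t-1}.$$
The stopping condition gives $w>\beta s$. The function $G$ is nonincreasing and is at least $s$ for $t\le\tau$.

Suppose that $t\le\tau$ and $\sigma_{t-1}(x)\le Rs$. By (9), the denominator of $a_t$ is within $w/R$ of $w$ throughout $B(x,Rs)$. If $x_t$ lies in this ball, its maximality and (4) give
$$s_t\ge(1-2/R)G(t),\qquad s_t\ge(1-1/R)w/\beta.\tag{11}$$
In particular, (10) implies $G(t^*)\le2K_1s$.

*Choosing a query.* For $1\le j\le n+1$, let $t_j$ be the time of the last query in $B(x,jns)$. These balls contain $B(x,Ks)$ and lie in $B(x,Rs/2)$. Thus $t^*\le t_1\le\dots\le t_{n+1}$, and some $j\le n$ has
$$G(t_j)-G(t_{j+1})\le2K_1s/n.$$
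Set $t=t_j$ and $y=x_t$. We claim that every query $x_u\in B(y,ns)$ satisfies
$$s_u\ge G(t)-Cs/n\ge s/2.\tag{12}$$
Such a query has $u\le t_{j+1}$. If $\sigma_{u-1}(x)\le Rs$, then (12) follows from (11). Otherwise Lemma 2(b) gives $s_u\ge Rs/2\ge G(t)$.

*Few nearby queries follow it.* Consider a ball of radius $s/8$ inside $B(y,ns)$. By (12) and Lemma 2(b), it contains at most $Cs^{-2}$ queries. Suppose that its last query $x_v$ has $v\ge t$. Every query $x_u$ in this ball with $t\le u<v$ satisfies
$$k_{u-1}(x_u,x_v)\ge\tfrac12\big(s_u^2+s_v^2-\rho(x_u,x_v)^2\big)\ge s^2/5.$$
By (1), each such query lowers the variance at $x_v$ by at least $cs^4$. Their total effect is at most $G(t)^2-s_v^2\le Cs^2/n$. The ball therefore receives at most $1+Cs^{-2}/n\le Cs^{-2}/n$ queries from time $t$ onward.

*Screening.* We have verified the hypotheses of Lemma 4 for the times $t-1$ and $\tau$, with $C_0$ depending only on the model. For large $n$, that lemma and (11) yield
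$$\sigma_\tau(y)\ge(1-\eta/2)s_t\ge(1-\eta)w/\beta.$$
On $B(y,\eta s)$, Lemma 2(b) then gives $s/2\le(1-2\eta)w/\beta\le\sigma_\tau\le Rs$. Also, (9) gives $|\mu_\tau-h|\le(1+\eta)w$ there. Finally, $(1+\eta)/(1-2\eta)\le1+6\eta$. ∎

**Theorem 1.** *Let $0<\nu<1$. For every $\beta>0$ there are $\theta(\beta)>0$ and $C_\beta<\infty$ such that, for all $h$ and $\epsilon\in(0,1]$, Algorithm 1 satisfies*
$$E\tau\le C_\beta\,\epsilon^{-(1+d/\nu)+\theta(\beta)}.$$
*As $\beta\to\infty$, one can take $\theta(\beta)=\exp(-(1+o(1))\beta^2/2)=\delta^{1+o(1)}$, where $\delta=2\Phi(-\beta)$.*

*Proof.* *Step 1: counting queries.* By (4), all levels are at least $\epsilon/\beta$. For each $s=2^{-j}\in[\epsilon/\beta,1]$, partition $S$ into equal cubes of diameter at most $s/4$ and volume at least $cs^D$. By Lemma 2(b), each cube contains at most $Cs^{-2}$ queries with level in $(s/2,s]$. In particular, $\tau$ is bounded by a deterministic number.

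A cube containing such a query lies in $\{\sigma_\tau\le2s\}$. The number of these queries is therefore at most $Cs^{-2-D}\operatorname{vol}\{x\in S:\sigma_\tau(x)\le2s\}$. Let $0<\theta\le1-\nu$ and $\alpha=1+\theta$. Markov's inequality and a geometric sum give
$$E\tau\le C(\beta/\epsilon)^{1+D-\theta}I,\qquad I:=E\int_S\sigma_\tau^{-\alpha}\,dx.\tag{13}$$
By (2), $I$ is finite. It remains to bound it independently of $\epsilon$.

*Step 2: self-improvement.* Put
$$I_b=E\int_S\sigma_\tau^{-\alpha}\mathbf 1\{|Z_\tau|\le b\}\,dx.$$
Lemma 3(c) gives $e^{-b^2/2}I_b\le1+\theta I$. Suppose that
$$I_b\ge c_*I-C_*,\tag{14}$$
with $b,c_*,C_*$ independent of $\epsilon$, $h$ and $\theta$. Then the choice
$$\theta=\min\big(1-\nu,\ \tfrac12c_*e^{-b^2/2}\big)\tag{15}$$
gives $I\le2(e^{b^2/2}+C_*)/c_*$, as required.

*Step 3: every $\beta$.* Take $b=K_1\beta+A_{K_1}$. Points with $\sigma_\tau>\bar s$ contribute at most $\bar s^{-2}$ to $I$. Lemmas 5 and 6(a) therefore give $I_b\ge I/2-\bar s^{-2}$. This proves the first assertion.

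*Step 4: large $\beta$.* Fix $\eta\in(0,1/4]$, take $R$ from Lemma 6(b), and suppose that $\beta\ge RA_R$. Put $b=(1+6\eta)\beta$. Let $\mathcal G$ be the random set of points satisfying (9).

Points failing the first condition in (9) contribute at most $R^2$ to $I$. Points failing the second have $R\sigma_\tau(x)\ge c_0\operatorname{dist}(x,\partial S)^\nu$, with Euclidean distance. They contribute at most $C_\eta$, because $\nu\alpha\le\nu(2-\nu)<1$. Points failing the third contribute at most $I/2$, by Lemma 5. Hence
$$E\int_{\mathcal G}\sigma_\tau^{-\alpha}\,dx\ge I/2-C_\eta.\tag{16}$$

For $x\in\mathcal G$, the ball supplied by Lemma 6(b) shows that
$$\sigma_\tau(x)^{-\alpha}\le C_\eta\int_S\sigma_\tau(z)^{-\alpha-D}\,\mathbf 1\{|Z_\tau(z)|\le b,\ \rho(x,z)\le2R\sigma_\tau(z)\}\,dz.$$
For fixed $z$, the admissible $x$ have volume at most $C_\eta\sigma_\tau(z)^D$. By Fubini, the left side of (16) is at most $C_\eta I_b$.

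Thus (14) holds with $c_*=c_\eta$, which does not depend on $\beta$. In (15), let $\eta$ tend to zero sufficiently slowly as $\beta\to\infty$. ∎

**Remark 1.** Steps 1–3 use only property (4) of the queries. The first assertion therefore also bounds the running time of Straddle, stopped when its score $\beta\sigma_t-|\mu_t-h|$ is everywhere below $\epsilon$.

**Remark 2.** The bound on $I$ gives $E\operatorname{vol}(\hat M)=O(\epsilon^{1+\theta})$ for C2LSE. The band $\{|f-h|\le\epsilon\}$ has expected volume of order $\epsilon$. So C2LSE leaves only a vanishing share of this band unclassified.

We now show that no procedure saves much more.

**Theorem 2.** *Let $\delta<1/2$, $b=\Phi^{-1}(1-\delta)$ and $|h|<b$. For $\epsilon\le\bar s/4$, every $(\epsilon,\delta)$-certified procedure satisfies*
$$E\tau\ge c_{\delta,h}\,\epsilon^{-(1+d/\nu)+\lambda(b)}.$$
*Moreover, $\lambda(b)=O(\delta\log(1/\delta))$ as $\delta\to0$.*

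The condition on $h$ is necessary, since otherwise the prior alone certifies every point.

*Proof.* A label $\hat H$ or $\hat L$ requires $|Z_\tau(x)|\ge b$. A label $\hat M$ that is correct with posterior probability at least $1/2$ requires
$$\sigma_\tau(x)\le4\epsilon,\tag{17}$$
because that probability is at most $4\epsilon/(\sqrt{2\pi}\,\sigma_\tau(x))$.

Let $T$ be the first time that $\sigma_t(x)\le4\epsilon$. Stop the submartingale of Lemma 3(b) at $\min(\tau,T)$. By (2), it is bounded by $(4q\epsilon)^{-1-\lambda(b)}$. Its final value is zero when $\tau<T$. Optional stopping gives
$$P(\sigma_\tau(x)\le4\epsilon)\ge\phi(h)\psi_b(-h)(4q\epsilon)^{1+\lambda(b)}.$$
Integrate over $x$ and apply (5).

For $b\ge2$, insert $\psi(z)=\min(1,b(b-|z|))$ in (6). This gives $\lambda(b)\le Cb\phi(b)\le C\delta\log(1/\delta)$. ∎

Fix $h$. By Theorems 1 and 2, as first $\epsilon\to0$ and then $\delta\to0$, the expected cost of C2LSE and the least expected cost of any certified procedure are both

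$$
\epsilon^{-(1+d/\nu)+\delta^{1+o(1)}}.
$$

In particular, every confidence level has a higher fixed confidence level that costs polynomially more in $1/\epsilon$, whichever procedure is used. The last theorem marks the limits of this effect.

**Theorem 3.** *Fix $h$. There is $\delta_0>0$ such that the following hold for all sufficiently small $\epsilon$.*

*(a) Let $\nu<1$. If a procedure labels all points correctly with probability at least $1-\delta_0$, then $E\tau\ge c_h\epsilon^{-1-d/\nu}$.*

*(b) Let $\nu<1$ and $\beta>1$, and run C2LSE without stopping. Let $\tau^+$ be the last $t$ with $\max_Sa_{t+1}\ge1/\beta$, or zero if there is none. Then $E\tau^+\ge c_{\beta,h}\epsilon^{-1-d/\nu}$.*

*(c) Let $\nu\ge1$. Every $(\epsilon,\delta_0)$-certified procedure has $E\tau\ge c_h\epsilon^{-2-(d-1)/\nu}$.*

*Proof.* (a) With probability at least $1-2\delta_0$, the posterior probability that all labels are correct is at least $1/2$. In that case (17) holds throughout $\hat M$. When all labels are correct, $\hat M$ contains $\{x\in S:f(x)=h\}$. By continuity and compactness, for all sufficiently small $u>0$ the event
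$$\mathcal V_u=\big\{\sigma_\tau(x)\le5\epsilon\text{ for all }x\in S\text{ with }|f(x)-h|\le u\big\}$$
has probability at least $1-4\delta_0$.

Put $W_u=\operatorname{vol}\{x\in S:|f(x)-h|\le u\}/(2u)$. Then $EW_u\to\phi(h)$ as $u\to0$. Lemma 1 with $r=|x-y|/2$ gives $1-k(x,y)^2\ge c|x-y|^{2\nu}$ on $S$. Bounding the bivariate normal density by its maximum, we get
$$EW_u^2\le C\iint_{S^2}|x-y|^{-\nu}\,dx\,dy\le C.$$
By Cauchy–Schwarz, $E[W_u\mathbf 1_{\mathcal V_u}]\ge\phi(h)/2$ for small $\delta_0$ and $u$.

Now condition at the first time that $\sigma_t(x)\le5\epsilon$. By (2),
$$P\big(\sigma_\tau(x)\le5\epsilon,\ |f(x)-h|\le u\big)\le\frac{2u}{5q\epsilon}P(\sigma_\tau(x)\le5\epsilon).$$
Integration gives $E\operatorname{vol}\{x\in S:\sigma_\tau(x)\le5\epsilon\}\ge c_h\epsilon$, and (5) applies.

(b) Lemma 2(b) implies $s_t\to0$. Hence $\max_Sa_t\to0$, and $\tau^+$ is finite. The martingale $\mu_t(x)$ is almost surely bounded, so $\sigma_t(x)\to0$.

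Put $s=\epsilon/(q\beta)$, and let $T$ be the first time that $\sigma_t(x)\le s$. Then $\sigma_T(x)\ge qs=\epsilon/\beta$. Optional stopping in Lemma 3(a) gives
$$E\big[\sigma_T^{-3}\phi(Z_T)(\beta^2-Z_T^2)\big]\ge\phi(h)\big((\beta^2-1)s^{-2}+1-h^2\big).$$
The left side is at most $\beta^2(qs)^{-3}P(|Z_T|\le\beta)$. Thus $P(|Z_T|\le\beta)\ge c_{\beta,h}s$ for small $\epsilon$. On this event $a_{T+1}(x)\ge1/\beta$, so $T\le\tau^+$ and $\sigma_{\tau^+}(x)\le s$. Inequality (5) holds pathwise, so we may apply it at $\tau^+$.

(c) For $v\in[0,1]^{d-1}$, the probability
$$p_0=P\big(f(0,v)<h-1,\ f(1,v)>h+1\big)$$
is positive and independent of $v$. Take $\delta_0\le p_0/4$ and $2\epsilon<1$. With probability at least $p_0/2$, these two points are labeled $\hat L$ and $\hat H$. Then $\mu_\tau-h$ vanishes somewhere on the segment between them. That point must be labeled $\hat M$, so it satisfies (17).

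By Lemma 2(a), at least $c\epsilon^{-2}$ queries then lie within Euclidean distance $C\epsilon^{1/\nu}$ of the segment. Each query is counted for a set of $v$ of measure at most $C\epsilon^{(d-1)/\nu}$. Integrating over $v$ proves the claim. ∎

**Remark 3.** All three exponents in Theorem 3 equal $2+\dim/\nu$, where $\dim=d-\min(\nu,1)$ is the dimension of the level set. So $\nu<1$ is exactly the range in which a pointwise guarantee beats this exponent at every confidence level.

**Remark 4.** Part (b) bears on the record-low condition of Ngo et al. (2023). In expectation, C2LSE first meets its stopping condition polynomially earlier than it last violates it. At the rate of Theorem 1, it matters that the algorithm stops at a record.

## 5 Conclusion

For Matérn priors with $\nu<1$, allowing posterior error probability $\delta$ at each point lowers the exponent of the sample complexity by $\delta^{1+o(1)}$. C2LSE attains this saving with its original acquisition function, and no procedure with a high-probability simultaneous guarantee attains any saving.

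The results assume a correctly specified prior and are asymptotic in $\epsilon$. We report no experiments, and the constants in Theorem 1 do not indicate a visible gain at practical budgets. We have not proved that $\log E\tau/\log(1/\epsilon)$ converges for fixed $\delta$. It also remains open whether the optimal saving is within a constant factor of $\lambda(b)$.

## References

R. J. Adler. *The Geometry of Random Fields*. Wiley, 1981.

R. Bauerschmidt. A simple method for finite range decomposition of quadratic forms and Gaussian fields. *Probability Theory and Related Fields*, 157, 2013.

I. Bogunovic, J. Scarlett, A. Krause and V. Cevher. Truncated variance reduction: A unified approach to Bayesian optimization and level-set estimation. *NIPS*, 2016.

D. Bolin and F. Lindgren. Excursion and contour uncertainty regions for latent Gaussian models. *Journal of the Royal Statistical Society B*, 77, 2015.

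L. Breiman. First exit times from a square root boundary. *Proceedings of the Fifth Berkeley Symposium*, 1967.

B. Bryan, J. Schneider, R. C. Nichol, C. J. Miller, C. R. Genovese and L. Wasserman. Active learning for identifying function threshold boundaries. *NIPS*, 2005.

F. W. Gehring. The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. *Acta Mathematica*, 130, 1973.

A. Gotovos, N. Casati, G. Hitz and A. Krause. Active learning for level set estimation. *IJCAI*, 2013.

Y. Inatsu, S. Takeno, K. Kutsukake and I. Takeuchi. Active learning for level set estimation using randomized straddle algorithms. arXiv:2408.03144, 2024.

H. Ishibashi, K. Matsui, K. Kutsukake and H. Hino. An $(\epsilon,\delta)$-accurate level set estimation with a stopping criterion. arXiv:2503.20272, 2025.

G. Ngo, D. Nguyen, D. Phan-Trong and S. Gupta. Active level set estimation for continuous search space with theoretical guarantee. *ACML*, PMLR 222, 2023. arXiv:2402.16237.

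G. Ngo, D. Phan Trong, D. Nguyen and S. Gupta. High-dimensional level set estimation with trust regions and double acquisition functions. arXiv:2602.12391, 2026.

S. Shekhar and T. Javidi. Multiscale Gaussian process level set estimation. *AISTATS*, 2019.

L. A. Shepp. A first passage problem for the Wiener process. *Annals of Mathematical Statistics*, 38, 1967.

M. L. Stein. The screening effect in kriging. *Annals of Statistics*, 30, 2002.

S. Vakili, K. Khezeli and V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
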